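# Multi-Radius Offline Federated Multi-Agent Reinforcement Learning with Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients that log data from a networked system see neighborhoods of different sizes. The existing graph-localized guarantee fixes one radius, discards the clients that see less, and adds two non-vanishing biases to its estimation error. We use all radii at once. Each local value function is split into increments indexed by radius, and each increment is estimated from the clients that can see it. The resulting guarantee has no near-neighbor shift bias, and spatial decay multiplies the estimation error at each radius instead of being added to it. Transition noise may be correlated across agents. A lower bound matches the guarantee up to logarithms for every profile of estimation errors at a fixed discount factor, and also in the horizon once the errors are small. On an explicit family, our error is $\widetilde O(N^{-1/2})$ per agent, while every single-radius learner has error close to $N^{-1/4}$ or worse.

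## 1. Introduction

Offline multi-agent reinforcement learning (MARL) on a network must work with logs that each cover part of the system. Small neighborhoods are seen by many clients and have few configurations. Large neighborhoods are seen rarely and have many configurations, but their outer layers matter little, because influence decays with graph distance (Qu et al., 2022; Lin et al., 2021).

The closest work is *Graph-Localized Offline Federated Multi-Agent Reinforcement Learning for Wireless Networks*, cited below as [GL]. Its algorithm, F-GLOFF, fixes a radius $\kappa$ and fits each agent's model from the clients that see that agent's $\kappa$-hop neighborhood. With horizon $H=1/(1-\gamma)$, Theorem 3.6 of [GL] states an error of order

$$
nH^{3/2}\varepsilon_\kappa+nHc_{\rm loc}\rho^{\kappa+1}+nH^2\tau. \tag{1}
$$

Here $\varepsilon_\kappa$ is the statistical error at radius $\kappa$, $\rho$ is the decay rate, and $\tau$ measures how far neighbors move from the logging policy. The last two terms do not decrease with more data.

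Other guarantees keep such a floor or assume independent transitions. Localized fitted Q-iteration (Zamboni et al., 2025) and approximate factorization (Lu et al., 2025) carry a fixed approximation error. Uehara and Sun (2022) need only factor-wise coverage, but require a product kernel. Zhan et al. (2024) learn equilibria under decoupled transitions and low interaction rank.

We show that the additive tradeoff in (1) is not intrinsic. The part of a value function that first appears at radius $\ell$ is exponentially small, so the noise in its Bellman backup is exponentially small too. Our contributions are as follows.

1. We prove an error bound of order $nH\sum_\ell\min\{\sqrt H,b_\ell\}\,\varepsilon_\ell$, where $b_\ell$ is the decay at radius $\ell$ (Theorem 3.4). It needs neither a bound on near-neighbor shift nor a Markov local context.
2. We prove that each term of this sum is necessary (Theorem 7.1).
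3. We prove that every single-radius learner, including F-GLOFF, is polynomially suboptimal (Theorem 7.2).

The results are statistical. Our algorithm shares only local tables, but we do not claim that it is computationally efficient.

## 2. Networked Offline MARL

Let $\mathcal G$ be a connected graph on $n\ge2$ agents, and let $\mathcal N_i^\ell$ be the ball of radius $\ell$ around agent $i$, with $\mathcal N_i^{-1}=\emptyset$. The spaces $\mathcal S=\prod_i\mathcal S_i$ and $\mathcal A=\prod_i\mathcal A_i$ are finite. The kernel $P$ and the deterministic rewards $r_i(s,a)\in[0,1]$ are unknown. The initial law $\mu$ is known.

For a stationary policy $\pi$, let $V_i^\pi$ and $Q_i^\pi$ be the discounted value functions of $r_i$, and put $V^\pi(\mu)=\sum_i\mathbb E_\mu V_i^\pi$. Let $d^\pi$ be the normalized discounted occupancy. For every $F:\mathcal S\to\mathbb R$,

$$
\mathbb E_{d^\pi}F=(1-\gamma)\mathbb E_\mu F+\gamma\,\mathbb E_{d^\pi}PF. \tag{2}
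$$

We write $\Pi_h$ for the product policies in which each agent $i$ reads only $s_{\mathcal N_i^h}$. A *cell* of agent $i$ at radius $\ell$ is an element $z=(s,a)_{\mathcal N_i^\ell}$ of $\mathcal Z_i^\ell=\mathcal S_{\mathcal N_i^\ell}\times\mathcal A_{\mathcal N_i^\ell}$.

**Assumption 2.1 (One-hop propagation).** The reward $r_i$ depends only on $(s,a)_{\mathcal N_i^1}$. For every $\ell\ge1$, the law of $s'_{\mathcal N_i^{\ell-1}}$ depends only on $(s,a)_{\mathcal N_i^\ell}$.

This is Assumption 2.1 of [GL] in the joint form used in its Appendix B.3. It holds whenever each next state is a function of the one-hop state and action and of fresh exogenous noise. That noise may be arbitrarily correlated across agents, as with shared fading.

**Federated data.** Client $k$ holds $M_k$ transitions with $(s,a)\sim\nu_k$ and $s'\sim P(\cdot\mid s,a)$. All $M=\sum_kM_k\ge1$ transitions are independent. The client records the coordinates in a region $\mathcal O_k$, and it records $r_i$ when $\mathcal N_i^1\subseteq\mathcal O_k$.

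Following [GL], the valid clients at radius $\ell$ are $\mathcal R_i^\ell=\{k:\mathcal N_i^\ell\subseteq\mathcal O_k\}$. They hold $N_{i,\ell}=\sum_{k\in\mathcal R_i^\ell}M_k$ transitions. Their pooled cell distribution is $\bar d_{i,\ell}(z)=\sum_{k\in\mathcal R_i^\ell}M_k\nu_k(z)/N_{i,\ell}$.

## 3. Multi-Radius Offline Learning Theory

The learner searches a class $\Pi$ of stationary policies and is given a decay profile for each of them.

**Definition 3.1 (Decay profile).** A profile of $\pi$ is a sequence $H=b_1^\pi\ge b_2^\pi\ge\dots\ge0$ such that, for every $i$,

$$
|V_i^\pi(s)-V_i^\pi(\bar s)|\le b_\ell^\pi\quad\text{whenever $s$ and $\bar s$ agree on }\mathcal N_i^{\ell-2}.
$$

We always set $b_\ell^\pi=0$ for $\ell>\operatorname{diam}(\mathcal G)+1$.

**Proposition 3.2 (Available profiles).** *Under Assumption 2.1, the following are profiles.*

1. *For any $\pi$: $b_\ell^\pi=H$.*
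2. *For $\pi\in\Pi_h$: $b_\ell^\pi=H\gamma^{\lfloor(\ell-2)/(h+1)\rfloor}$ for $\ell\ge2$.*
3. *Let $\pi\in\Pi_h$. Suppose, as in Assumption 3.1 of [GL], that changing $(s,a)$ outside $\mathcal N_i^k$ changes $Q_i^\pi$ by at most $c_{\rm loc}\rho^{k+1}$, for all $i$ and $k\ge0$. Then one may take $b_\ell^\pi=\min\{H,c_{\rm loc}\rho^{\ell-h-1}\}$ for $\ell\ge h+2$, and $b^\pi_\ell=H$ before that.*

The proof is the usual finite-propagation argument (Appendix B.1).

**Definition 3.3 (Coverage and error at one radius).** Let $W_{i,\ell}^\pi=\{(s,a)_{\mathcal N_i^\ell}:\pi(a\mid s)>0\}$, and define

$$
D_{i,\ell}^\pi=|W_{i,\ell}^\pi|,\qquad
C_{i,\ell}^\pi=\max_{z}\frac{d^\pi(z)}{\bar d_{i,\ell}(z)},\qquad
\iota_{i,\ell}=\log\frac{4n^2|\mathcal Z_i^\ell|(M+1)^3}{\delta},
$$

$$
\varepsilon_{i,\ell}^\pi=\min\left\{1,\sqrt{\frac{48\,C_{i,\ell}^\pi D_{i,\ell}^\pi\,\iota_{i,\ell}}{N_{i,\ell}}}\right\}.
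$$

Here $0/0=0$ in the density ratio, and $\varepsilon_{i,\ell}^\pi=1$ if $N_{i,\ell}=0$.

**Theorem 3.4 (Multi-radius offline policy guarantee).** *Suppose Assumption 2.1 holds. With probability at least $1-\delta$, the output $\widehat\pi$ of Algorithm 1 satisfies, for all $\pi\in\Pi$ simultaneously,*

$$
\begin{aligned}
V^\pi(\mu)-V^{\widehat\pi}(\mu)
&\le\sum_{i=1}^n\min_{\kappa\ge1}\Big\{5H^{3/2}\varepsilon_{i,\kappa}^\pi+4H\sum_{\ell>\kappa}b_\ell^\pi\,\varepsilon_{i,\ell}^\pi\Big\}\\
&\le5H\sum_{i=1}^n\sum_{\ell\ge1}\min\{\sqrt H,b_\ell^\pi\}\,\varepsilon_{i,\ell}^\pi.
\end{aligned}
$$

The proof is in Appendix C. The first term has the form of the estimation term in (1). The shift term is absent. The locality bias is replaced by decay weights multiplied by statistical errors, so a radius costs its full weight only when it is unobserved or poorly covered. The algorithm attains the best $\kappa$ for each agent without knowing the coverage, and the size of $\Pi$ does not enter.

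The theorem uses coverage of joint actions in a neighborhood, where [GL] uses the agent's own action. Also, the third profile in Proposition 3.2 starts to decay only beyond the policy radius. Appendix B.3 shows that neither feature can be dropped once the shift is unrestricted.

**Corollary 3.5 (Improved exponent).** *Fix $\gamma$, $\rho<1$ and $\lambda>1$. Suppose $b_\ell^\pi=O(\rho^\ell)$ and $\varepsilon_{i,\ell}^\pi\le\sqrt{\lambda^\ell/N}$, and put $\alpha=\log(1/\rho)/\log\lambda$. Then the error is $O(nN^{-\min\{1/2,\alpha\}}\log N)$.*

By comparison, $\min_\kappa\{\rho^\kappa+\sqrt{\lambda^\kappa/N}\}$ has order $N^{-\alpha/(2\alpha+1)}$. Our exponent is therefore strictly better than that of (1) for every $\alpha>0$, even with $\tau=0$ and the best $\kappa$.

**Choice of comparator.** Theorem 3.4 compares with every policy in $\Pi$, including an optimal policy $\pi^\star$ if $\Pi$ contains one. In [GL], a $\kappa$-local output is compared with $\pi^\star$ through its Proposition 3.2. That proposition is false in general (Appendix B.2), so we take the best local policy as the comparator for (1). For this comparator and reward-sufficient contexts, Appendix B.2 also shows that the shift assumption of [GL] yields the bound $4nH^2\tau$ without any data. Any output meeting that assumption, ours included, thus satisfies (1).

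## 4. Federated Multi-Radius Estimation

### 4.1. Federated test

Let $L$ be the largest $\ell\le\operatorname{diam}(\mathcal G)+1$ for which some $N_{i,\ell}>0$, or $L=1$ if there is none. For each $i$ and $\ell\le L$, the clients in $\mathcal R_i^\ell$ send their counts of pairs $(z,y)$, where $z\in\mathcal Z_i^\ell$ and $y=s'_{\mathcal N_i^{\ell-1}}$. The server adds them to obtain $N_{i,\ell}(z,y)$. Clients also send the reward of each one-hop cell they have logged.

Fix $\pi$, $i$ and $\ell$, and suppress them in the notation. Let $g(y)$ and $u(z)$ take values in $[0,b]$. We regard $u$ as a candidate for $Pg$. The pair $(g,u)$ is *accepted at radius $\ell$ and scale $b$* if

$$
\max_{w\in[-1/2,1/2]^{W}}\ \sum_{z\in W}\sum_yN(z,y)\log\Big(1+w(z)\frac{g(y)-u(z)}{b}\Big)\le3D\iota. \tag{3}
$$

At scale $0$ we accept the zero pair. A pair with values outside $[0,b]$ is rejected.

### 4.2. Guarantee for the test

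Write $\|F\|=\mathbb E_{d^\pi}|F|$ and $\operatorname{sd}(g)=(\mathbb E_{d^\pi}\operatorname{Var}_{P(\cdot\mid s,a)}g)^{1/2}$. Both are seminorms.

**Lemma 4.1 (Uniform backup test).** *With probability at least $1-\delta$, the following hold for all $\pi$, $i$, $\ell\le L$ and $b\ge0$.*

- *(a) The pair $(g,Pg)$ is accepted for every $g$ with values in $[0,b]$.*
- *(b) Every accepted pair satisfies $\|Pg-u\|\le\varepsilon_{i,\ell}^\pi\operatorname{sd}(g)+b(\varepsilon_{i,\ell}^\pi)^2$.*
- *(c) The unlogged one-hop cells of agent $i$ have $d^\pi$-probability at most $(\varepsilon_{i,1}^\pi)^2$.*

The error in (b) is proportional to the scale of $g$. This is what lets decay multiply the statistical error. The proof is in Appendix C.1.

## 5. MR-OFF Algorithm

**Pessimistic evaluation.** Fix $\pi$ and $i$. A *critic* consists of a reward table $\tilde r:\mathcal Z_i^1\to[0,1]$ and functions $g_\ell(s_{\mathcal N_i^{\ell-1}})$ and $u_\ell((s,a)_{\mathcal N_i^\ell})$ for $1\le\ell\le L$. Put $f_\ell=\sum_{k\le\ell}g_k$ and $U_\ell=\sum_{k\le\ell}u_k$. The critic is *feasible* if:

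- **(F1)** $\tilde r$ agrees with every logged reward.
- **(F2)** At every radius $\ell\le L$, the pair $(g_\ell,u_\ell)$ is accepted at scale $b_\ell^\pi$, and $(f_\ell,U_\ell)$ is accepted at scale $H$.
- **(F3)** For every $s$, $\ \big|f_L(s)-\mathbb E_{a\sim\pi(\cdot\mid s)}[(\tilde r+\gamma U_L)(s,a)]\big|\le b_{L+1}^\pi$.

Let $V_i^{\rm lb}(\pi)$ be the infimum of $\mathbb E_\mu f_L$ over feasible critics, or $0$ if there are none. For $\pi\in\Pi_h$, this program involves only $\mathcal N_i^{L+h}$.

> **Algorithm 1: Multi-Radius Offline Federated MARL (MR-OFF)**
>
> 1. Aggregate the tables of Sec. 4.1 in one round of communication.
> 2. Define $V_i^{\rm lb}(\pi)$ by (F1)–(F3).
> 3. Return $\widehat\pi\in\arg\max_{\pi\in\Pi}\sum_iV_i^{\rm lb}(\pi)$.

If the maximization is approximate, its tolerance is added to the bound.

**Independent noise.** If $P$ is known to be a product kernel, the tests at large radii can be built from one-hop tables.

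**Corollary 5.1 (Product kernels).** *If $P=\prod_jP_j$, then MR-OFF with the acceptance rule of Appendix C.3 satisfies Theorem 3.4 with $(\varepsilon_{i,\ell}^\pi)^2$ replaced by $\min\{1,\,8\sum_{j\in\mathcal N_i^{\ell-1}}|\mathcal S_j|(\varepsilon_{j,1}^\pi)^2\}$.*

One-hop coverage then suffices, as in Uehara and Sun (2022), with horizon factor $H^{3/2}$ in place of their $H^2$. This corollary adds only standard Hellinger estimates to Theorem 3.4. We include it for comparison.

## 6. Hard Instances

The lower bounds use a network in which the best action can be seen only in a correlation between two distant agents. Fix $\rho\in(0,1)$, $\gamma\ge(1+\rho)/2$, $\ell\ge1$, $n\ge4\ell$ and $C\ge4$. Put $J=4\lceil\sqrt H\rceil$ and $\varphi=2\pi/J$, and let $S$ be a multiple of $4^\ell J$.

**Graph and spaces.** Place one agent at each position $\pm1,\dots,\pm\ell$. Place the other $n-2\ell$ agents, called *centers*, at position $0$. Two agents are adjacent if their positions differ by at most one.

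The agent at position $j\ne0$ holds a bit $\xi_j\in\{\pm1\}$. One center, the *hub*, holds $x\in\mathbb Z_J$ and a dummy register that makes $|\mathcal S|=S$. The hub chooses $a\in\{-1,0,1\}$. All other state and action sets are singletons, and $\mu$ is uniform.

**Dynamics and rewards.** Write $p_j=\xi_j\xi_{-j}$ and $x_t(s)=x+p_1+\dots+p_t$ for $0\le t\le\ell$. In one step, the hub sets $x'=x+p_1$ and redraws the dummy register uniformly. The bits move inward: $\xi'_{\pm j}=\xi_{\pm(j+1)}$ for $1\le j<\ell$. The two end bits are drawn with probability $(1+\theta\,\xi'_\ell\xi'_{-\ell})/4$, where

$$
\theta(s,a)=-\eta\,\sigma(s)\,a\,\operatorname{sign}\sin(\varphi x_\ell(s)).
$$

Here $\sigma:\mathcal S\to\{\pm1\}$ is unknown and $0<\eta\le1/(10H)$. Each center earns $R(1+\cos\varphi x)/2$, and the other agents earn zero. Appendix D fixes $R\in(0,1]$.

**Logging policy and comparator.** The logging policy plays each of $\pm1$ with probability $2/C$, and plays $0$ otherwise. All clients sample from its occupancy. The comparator $\pi_\sigma\in\Pi_\ell$ plays $a=\sigma(s)$.

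## 7. Lower Bounds

### 7.1. Every radius is necessary

**Theorem 7.1 (Minimax lower bound).** *The instances of Sec. 6 satisfy Assumption 2.1. Every stationary policy has the profile $b_k=H\rho^{k-2}$ for $k\ge2$, and satisfies the decay assumption of [GL] with $c_{\rm loc}=H/\rho$. The comparator has $C_{i,k}^{\pi_\sigma}\le C$ and $D_{i,k}^{\pi_\sigma}\le S$ wherever there are data.*

*Give a learner $N$ fully observed transitions, and any number of transitions from clients that observe balls of radius less than $\ell$. For a suitable $\eta$, its stationary output $\widehat\pi$ satisfies*

$$
\max_\sigma\mathbb E\big[V^{\pi_\sigma}(\mu)-V^{\widehat\pi}(\mu)\big]\ge c_\rho\,nH\min\{\sqrt H,H\rho^\ell\}\min\Big\{\frac1H,\sqrt{\frac{CS}{N}}\Big\},
$$

*where $c_\rho>0$ depends only on $\rho$.*

To compare with Theorem 3.4, take any sequence $0<e_1\le e_2\le\dots\le1$. Consider all problems with the above profile whose comparator has $\min\{1,\sqrt{C_{i,\ell}D_{i,\ell}/N_{i,\ell}}\}\le e_\ell$ for all $i,\ell$. Up to logarithmic factors in the problem size, the minimax error per agent over this class is

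$$
H\max_{\ell\ge1}\ \min\{\sqrt H,H\rho^\ell\}\,e_\ell. \tag{4}
$$

The constants depend on $\rho$ and $\gamma$. They depend only on $\rho$ if $e_\ell\le1/H$ at the maximizing radius. Appendix D.2 gives the proof.

### 7.2. One radius is not enough

Call a learner *single-radius* if it chooses $\kappa$ before seeing the data and computes each agent $i$'s rule from the transitions of $\mathcal R_i^\kappa$, restricted to $\mathcal N_i^\kappa$. F-GLOFF is such a learner.

**Theorem 7.2 (Separation).** *Fix $\rho$ and $\gamma\ge(1+\rho)/2$, and fix $\lambda>1$ with $4\lambda\rho^2<1$. Let $\alpha=\log(1/\rho)/\log\lambda$. For $N\ge\lambda$ and $n\ge4(1+\log_\lambda N)$, there are a graph, a set of clients and a family of MDPs, with a common two-policy class $\Pi$, such that the worst-case expected error is*

- *$\widetilde O(nN^{-1/2})$ for MR-OFF;*
- *$\Omega(nN^{-\alpha/(2\alpha+1)})$ for every single-radius learner.*

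With $\lambda=1/(5\rho^2)$ and $\rho\to0$, the second exponent tends to $1/4$. The proof is in Appendix D.3.

## 8. Conclusion

Estimating each radius from the clients that see it turns the additive bias–coverage tradeoff into a sum of products. The resulting rate is optimal in the sense of (4), and no single-radius learner attains it. The analysis assumes independent transitions, uncompressed neighborhood tables and a known decay profile. The lower bound is over worst-case graphs. Efficient optimization, dependent logs and sharp rates on a prescribed graph remain open.

## 9. Impact Statement

This work is theoretical. It shows how operators with narrow views can contribute to a shared policy. Count tables can reveal individual transitions, and we prove no privacy guarantee.

## References

[GL] Anonymous. Graph-localized offline federated multi-agent reinforcement learning for wireless networks. Manuscript under review at ICML.

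Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

Berrett, T. B. Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729, 2024.

Chakraborty, S., Rege, A. K., Monteleoni, C., and Chen, L. A unified framework for locality in scalable MARL. arXiv:2602.16966, 2026.

Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

Guestrin, C., Koller, D., Parr, R., and Venkataraman, S. Efficient solution algorithms for factored MDPs. *JAIR*, 2003.

Li, G., Shi, L., Chen, Y., Chi, Y., and Wei, Y. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.

Lin, Y., Qu, G., Huang, L., and Wierman, A. Multi-agent reinforcement learning in stochastic networked systems. *NeurIPS*, 2021.

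Lu, C., Shi, L., Chen, Z., Wu, C., and Wierman, A. Overcoming the curse of dimensionality in reinforcement learning through approximate factorization. *ICML*, 2025.

Owen, A. B. Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, 1988.

Qu, G., Wierman, A., and Li, N. Scalable reinforcement learning for multiagent networked systems. *Operations Research*, 2022.

Sell, T., Berrett, T. B., and Cannings, T. I. Nonparametric classification with missing data. arXiv:2305.11672, 2023.

Uehara, M. and Sun, W. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.

Wang, D., Dai, P., Yu, W., and Ren, W. Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces. arXiv:2607.18554, 2026.

Wang, Z., Zhou, D., Lui, J. C. S., and Sun, W. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

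Weed, J. and Bach, F. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.

Woo, J., Shi, L., Joshi, G., and Chi, Y. Federated offline reinforcement learning: Collaborative single-policy coverage suffices. arXiv:2402.05876, 2024.

Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P., and Agarwal, A. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.

Zamboni, R., Brunetti, E., and Restelli, M. Scalable multi-agent offline reinforcement learning and the role of information. arXiv:2502.11260, 2025.

Zanette, A. and Wainwright, M. J. Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS*, 2022.

Zanette, A., Wainwright, M. J., and Brunskill, E. Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*, 2021.

Zhan, W., Fujimoto, S., Zhu, Z., Lee, J. D., Jiang, D. R., and Efroni, Y. Exploiting structure in offline multi-agent RL: The benefits of low interaction rank. arXiv:2410.01101, 2024.

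Zhang, Y., Murthy, Y., Shi, L., and Wierman, A. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.

## A. Related Work

**Multilevel estimation.** Telescoping over resolutions is the idea behind multilevel Monte Carlo (Giles, 2008) and multiscale bounds for empirical measures (Weed and Bach, 2019). Estimating each component of a function from the samples that reveal it appears in work on missing data (Sell et al., 2023; Berrett, 2024). In our problem the decomposed function is an unknown Bellman fixed point, the levels have different sampling laws, and only the comparator is covered.

**Pessimistic offline RL.** Minimizing the initial value over plausible critics follows Xie et al. (2021) and Zanette et al. (2021). Testing Bellman residuals against weight functions follows Zanette and Wainwright (2022), and (3) is a constrained empirical-likelihood statistic (Owen, 1988). The factor $H^{3/2}$ comes from the total-variance argument of Azar et al. (2013), and is optimal for tabular offline RL (Li et al., 2024). Pooled coverage across fully observing clients is studied by Woo et al. (2024).

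**Networked MARL.** Factored planning already exploits the fact that a local function has a local backup (Guestrin et al., 2003). Recent work refines decay conditions and critics truncated at one radius (Chakraborty et al., 2026; Zhang et al., 2026). Proposition 3.2 is standard; see Qu et al. (2022) and Wang et al. (2026).

## B. Additional Details for the Formulation

### B.1. Proof of Proposition 3.2

The first profile is valid because $0\le V_i^\pi\le H$.

Let $\pi\in\Pi_h$, with state kernel $P^\pi$ and mean reward $r_i^\pi$. By Assumption 2.1, $P^\pi$ maps functions of $s_{\mathcal N_i^k}$ to functions of $s_{\mathcal N_i^{k+h+1}}$. Hence $(P^\pi)^tr_i^\pi$ depends only on radius $(t+1)(h+1)$. At two states that agree on $\mathcal N_i^{\ell-2}$, the first $\lfloor(\ell-2)/(h+1)\rfloor$ terms of $V_i^\pi=\sum_t\gamma^t(P^\pi)^tr_i^\pi$ coincide. This gives the second profile.

At the same two states, the actions can be coupled to agree on $\mathcal N_i^{\ell-2-h}$. Averaging the decay bound for $Q_i^\pi$ gives the third. ∎

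### B.2. Two observations on the bound of [GL]

**The localization gap need not decay exponentially.** Take the path $1,\dots,n$ with $n=\kappa+2$ and binary actions. Only agent 1 has a nontrivial state. At every step, including the first, $s_1$ is an independent Bernoulli$(1/3)$ bit. Let

$$
r_1=\tfrac13\mathbf 1\{a_1=s_1\}+\tfrac23\mathbf 1\{a_1=a_2\},\qquad r_j=\mathbf 1\{a_j=a_{j-1}\}\quad(j\ge2).
$$

For every stationary $\pi$, $Q_i^\pi$ equals $r_i$ plus a constant. So the decay assumption holds with $c_{\rm loc}=2$ and $\rho=1/2$.

If all agents copy $s_1$, the reward is $n$ per step. Under a policy in $\Pi_\kappa$, $a_n$ is independent of $s_1$, so it differs from $s_1$ with probability at least $1/3$. That event costs at least $1/3$. The all-zero policy loses exactly $1/9$ per step, so the localization gap is $H/9$.

For $\kappa=10$, this exceeds the whole locality term $6nc_{\rm loc}\rho^{\kappa+1}H=9H/128$ in Theorem 3.6 of [GL]. It also exceeds the bound in its Proposition 3.2, which is a third of that term.

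**The shift term needs no data.** Suppose, as in [GL], that each agent has a context $x_i$ whose next value has a law determined by $(x_i,a_{\mathcal N_i^1})$. Suppose this pair also determines $r_i$. Let $\pi$ and $\pi'$ be product policies on these contexts that satisfy Assumption 3.3 of [GL]. That is, at every state and for every $a_i$, the law of the actions of $i$'s neighbors is within $\tau$ of a fixed $\bar\nu_i(\cdot\mid x_i,a_i)$ in total variation. Then

$$
|V^\pi(\mu)-V^{\pi'}(\mu)|\le4nH^2\tau.
$$

To prove this, let $\bar V$ and $\bar Q$ be the values of agent $i$'s context MDP under the rule $\pi_i(a_i\mid x_i)\bar\nu_i(\cdot\mid x_i,a_i)$. Applying the assumption at a neighbor of $i$ shows that $\pi_i$ and $\pi_i'$ are within $2\tau$. So the law of $a_{\mathcal N_i^1}$ is within $\tau$ of this rule under $\pi$, and within $3\tau$ under $\pi'$.

By (2), $\mathbb E_\mu[V_i^\pi-\bar V]=H\,\mathbb E_{d^\pi}[\bar Q-\bar V]$, which is at most $H^2\tau$ in absolute value. For $\pi'$ the bound is $3H^2\tau$. Summing over $i$ proves the claim. ∎

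### B.3. Joint coverage and the policy radius

**Own-action coverage is insufficient.** Two stateless agents log $(0,0)$ and $(1,1)$ equally often. Agent 1 earns $1$ at exactly one of $(0,1)$ and $(1,0)$, and all other rewards are zero. Every own-action density ratio is at most $2$. Yet the data do not identify the rewarding pair, so every learner loses at least $H/2$ in expectation on one of the two instances.

**Decay of $Q$ does not help within the policy radius.** Take a path with positions $-h-1,\dots,h+1$ and uniform $\mu$. At each transition, the two ends receive fresh uniform signs whose product is a fixed unknown sign. Agent 0 earns $\mathbf 1\{a_{-1}=a_1\}$. Let $\Pi\subset\Pi_h$ consist of the two policies $a_{-1}=s_{-h-1}$, $a_1=\pm s_{h+1}$.

Their $Q$-functions are exactly one-hop, and their values differ by $\gamma H$. Clients of radius at most $h$ that sample $(s,a)$ uniformly learn nothing about which policy is better.

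## C. Additional Details for the Multi-Radius Theory

### C.1. Proof of Lemma 4.1

By scaling, assume $b=1$.

**Concentration.** Fix $i$, $\ell$, a set $W\subseteq\mathcal Z_i^\ell$ of size $D\ge|\mathcal S_{\mathcal N_i^{\ell-1}}|$, and a triple $(w,g,u)$. Every $W_{i,\ell}^\pi$ meets this size condition. For the valid transitions $(z_t,y_t)$, put

$$
X_t=\mathbf 1\{z_t\in W\}\,w(z_t)\,(g(y_t)-u(z_t))\in[-\tfrac12,\tfrac12].
$$

On this interval, $(1+x)^{-1}\le1-x+2x^2$. By independence,

$$
\mathbb E\prod_t(1+X_t)\le e^{\sum_t\mathbb EX_t},\qquad
\mathbb E\prod_t(1+X_t)^{-1}\le e^{-\sum_t\mathbb E[X_t-2X_t^2]}.
$$

By Markov's inequality, the following holds with $\beta=D\iota$, except with probability $2e^{-D\iota}$:

$$
\sum_t\mathbb E[X_t-2X_t^2]-\beta\le\sum_t\log(1+X_t)\le\sum_t\mathbb EX_t+\beta. \tag{5}
$$

Restrict the coordinates of $w$, $g$ and $u|_W$ to grids of spacing $1/M$. For each $D$ there are at most $|\mathcal Z_i^\ell|^D(M+1)^{3D}$ choices of $W$ and a grid triple. There are at most $n^2$ pairs $(i,\ell)$, since $L\le n$. The total failure probability is at most $2n^2\sum_{D\ge1}(\delta/4n^2)^D\le\delta$.

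Rounding an arbitrary triple to the grid changes each $X_t$ by at most $1/M$. It changes the sum of logarithms by at most $2$, $\sum_t\mathbb EX_t$ by at most $1$, and $2\sum_t\mathbb EX_t^2$ by at most $2$. Since $\iota>3$, (5) holds for all triples with $\beta=3D\iota$.

**Part (a).** If $u=Pg$, then $\mathbb EX_t=0$ by Assumption 2.1. The upper bound in (5) gives (3).

**Part (b).** Let $(g,u)$ be accepted. Put $\Delta=Pg-u$ and $v=\operatorname{Var}_Pg+|\Delta|$. Both are functions of the cell, and $\mathbb E[(g(y)-u(z))^2\mid z]\le v(z)$. Choose $w=\Delta/(4v)$, with $0/0=0$, so that $|w|\le1/4$. Then (3) and the lower bound in (5) give

$$
N_{i,\ell}\sum_{z\in W}\bar d_{i,\ell}(z)\frac{\Delta(z)^2}{8v(z)}\le6D\iota.
$$

The cell marginal of $d^\pi$ is supported on $W$, and $\Delta^2/v\le1$. Changing measure yields

$$
\mathbb E_{d^\pi}[\Delta^2/v]\le\varepsilon^2,\qquad\varepsilon=\varepsilon_{i,\ell}^\pi. \tag{6}
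$$

By Cauchy–Schwarz, $\|\Delta\|^2\le\varepsilon^2(\operatorname{sd}(g)^2+\|\Delta\|)$. Solving this quadratic inequality gives $\|\Delta\|\le\varepsilon\operatorname{sd}(g)+\varepsilon^2$.

**Part (c).** At radius 1, take $g\equiv1$ and let $u$ be the indicator of the logged cells. The statistic in (3) is zero, so (b) applies with $\operatorname{sd}(g)=0$. ∎

### C.2. Proof of Theorem 3.4 and Corollary 3.5

Work on the event of Lemma 4.1. Fix $\pi$ and $i$, drop them from the notation, and write $V=V_i^\pi$.

**Step 1: the errors increase with the radius.** We have

$$
\frac{C_\ell}{N_\ell}=\max_z\frac{d^\pi(z)}{\sum_{k\in\mathcal R^\ell}M_k\nu_k(z)}.
$$

Each cell at radius $\ell$ is a disjoint union of cells at radius $\ell+1$, and $\mathcal R^{\ell+1}\subseteq\mathcal R^\ell$. So this ratio is nondecreasing in $\ell$. The same is true of $D_\ell$ and $\iota_\ell$, and hence of $\varepsilon_\ell$.

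**Step 2: the evaluation is pessimistic.** Put $f_0=0$ and

$$
f_\ell(s)=\min\{V(\bar s):\bar s=s\text{ on }\mathcal N_i^{\ell-1}\}.
$$

These functions increase with $\ell$ and satisfy $0\le V-f_\ell\le b_{\ell+1}$. Hence $g_\ell=f_\ell-f_{\ell-1}$ takes values in $[0,b_\ell]$. Take $u_\ell=Pg_\ell$ and $\tilde r=r_i$. Then (F1) holds, and (F2) follows from Lemma 4.1(a).

With $e=V-f_L\in[0,b_{L+1}]$, the residual in (F3) is $\gamma P^\pi e-e$, which lies in $[-b_{L+1},b_{L+1}]$. So this critic is feasible, and $V^{\rm lb}\le\mathbb E_\mu V$.

**Step 3: the backup error of a feasible critic.** Now take any feasible critic and any $\kappa\le L$. Write

$$
f=f_L,\quad\varepsilon=\varepsilon_\kappa,\quad T=\sum_{\kappa<\ell\le L}b_\ell\varepsilon_\ell,\quad Y=\gamma\|Pf-U_L\|+b_{L+1}.
$$

Apply Lemma 4.1(b) to $(f_\kappa,U_\kappa)$ and to each $(g_\ell,u_\ell)$ with $\ell>\kappa$. Since $\operatorname{sd}(g_\ell)\le b_\ell/2$ and $\varepsilon_\ell\le1$,

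$$
\|Pf-U_L\|\le\varepsilon\operatorname{sd}(f_\kappa)+H\varepsilon^2+\tfrac32T.
$$

Also $\operatorname{sd}(f_\kappa)\le\operatorname{sd}(f)+\sum_{\kappa<\ell\le L}b_\ell/2$. By Step 1,

$$
Y\le\varepsilon\gamma\operatorname{sd}(f)+H\varepsilon^2+2T+b_{L+1}. \tag{7}
$$

**Step 4: the variance of the critic.** Apply (2) to $f^2$, and then Jensen's inequality over actions. Using $0\le f\le H$ and (F3),

$$
\gamma^2\operatorname{sd}(f)^2\le\mathbb E_{d^\pi}\big[f^2-(\gamma P^\pi f)^2\big]\le2H\,\mathbb E_{d^\pi}(f-\gamma P^\pi f)_+\le2H(1+Y).
$$

Substitute this into (7) and use $\varepsilon\sqrt{2HY}\le Y/2+H\varepsilon^2$. This gives

$$
Y\le2\sqrt{2H}\,\varepsilon+4H\varepsilon^2+4T+2b_{L+1}.
$$

**Step 5: the value error.** By (2), (F1), (F3) and Lemma 4.1(c),

$$
\begin{aligned}
\mathbb E_\mu[V-f]&=H\,\mathbb E_{d^\pi}[r_i+\gamma Pf-f]\le H(\varepsilon^2+Y)\\
&\le H\big(2\sqrt{2H}\,\varepsilon+5H\varepsilon^2+4T+2b_{L+1}\big).
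\end{aligned}
$$

By the choice of $L$, either $b_{L+1}=0$ or $\varepsilon_{L+1}=1$. So if $\sqrt H\varepsilon\le1/5$,

$$
\mathbb E_\mu V-V^{\rm lb}\le5H^{3/2}\varepsilon_\kappa+4H\sum_{\ell>\kappa}b_\ell\varepsilon_\ell. \tag{8}
$$

If $\sqrt H\varepsilon>1/5$, then (8) holds because its left side is at most $H$. For $\kappa>L$ there are two cases. Either $\varepsilon_\kappa=1$ and (8) is again trivial, or $L=\operatorname{diam}(\mathcal G)+1$ and (8) follows from the case $\kappa=L$.

**Step 6: policy selection.** By Step 2 and the definition of $\widehat\pi$,

$$
V^{\widehat\pi}(\mu)\ge\sum_iV_i^{\rm lb}(\widehat\pi)\ge\sum_iV_i^{\rm lb}(\pi).
$$

Summing (8) over agents gives the first inequality of the theorem. For the second, take the largest $\kappa$ with $b_\kappa\ge\sqrt H$.

For Corollary 3.5, split the sum at $\ell=\log_\lambda N$. Each earlier term is $O(N^{-1/2}(\rho\sqrt\lambda)^\ell)=O(\max\{N^{-1/2},N^{-\alpha}\})$. The later terms sum to $O(N^{-\alpha})$. ∎

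### C.3. Proof of Corollary 5.1

Take $L=\operatorname{diam}(\mathcal G)+1$. Accept $(g,u)$ at scale $b$ if $0\le g\le b$ and $u=\tilde Pg$ for some product $\tilde P=\prod_{j\in\mathcal N_i^{\ell-1}}\tilde P_j$ of one-hop kernels. We require that, for each $j$ and $y\in\mathcal S_j$, the pair $(\mathbf 1_y,\tilde P_j(y\mid\cdot))$ passes (3) for agent $j$ at radius 1 and scale 1. The true kernels qualify, so Lemma 4.1(a) persists.

Let $\mathsf h^2(P,\tilde P)=\sum_y(\sqrt{P(y)}-\sqrt{\tilde P(y)})^2$. For $p,\tilde p\in[0,1]$,

$$
(\sqrt p-\sqrt{\tilde p})^2\le\frac{2(p-\tilde p)^2}{p(1-p)+|p-\tilde p|}.
$$

Thus (6) gives $\mathbb E_{d^\pi}\mathsf h^2(P_j,\tilde P_j)\le2|\mathcal S_j|(\varepsilon^\pi_{j,1})^2$. Moreover, $\mathsf h^2$ is subadditive over products.

Write $\tilde P-P=2\sqrt P(\sqrt{\tilde P}-\sqrt P)+(\sqrt{\tilde P}-\sqrt P)^2$ and integrate $g-Pg$. Cauchy–Schwarz gives the standard bound (compare Wang et al., 2024)

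$$
|\tilde Pg-Pg|\le2\mathsf h\sqrt{\operatorname{Var}_Pg}+b\,\mathsf h^2.
$$

Averaging over $d^\pi$ proves Lemma 4.1(b) with the stated errors. These errors are nondecreasing in $\ell$ and at least $\varepsilon^\pi_{i,1}$. Steps 2–6 above therefore apply unchanged. ∎

## D. Additional Details for the Lower Bounds

### D.1. Properties of the instances

**Parameters.** Put $q=2\rho/(1+\rho)$, so that $\rho/\gamma\le q<1$. Define

$$
\Gamma=\frac1{1-\gamma\cos\varphi},\qquad
A=\frac{(1-q)^3}{12}\min\{\sqrt H,H\rho^\ell\},\qquad
R=\frac{A}{\Gamma\varphi\gamma^\ell}.
$$

We check that $R\le1$. We have $\pi/(4\sqrt H)\le\varphi\le\pi/(2\sqrt H)$ and $1/\Gamma\le1/H+\varphi^2/2$, so $\Gamma\varphi\ge\sqrt H/3$. If $\ell\le H$, then $\gamma^\ell\ge1/4$, because $H\ge2$. If $\ell>H$, then $H\rho^\ell\le\ell q^\ell\gamma^\ell\le\gamma^\ell/(1-q)$. In both cases $A\le\sqrt H\gamma^\ell/3$, as required.

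**Locality.** Each end bit is marginally uniform. If a ball omits an end, its next state is therefore generated from adjacent coordinates and independent uniform draws, with a law that does not depend on $\sigma$. A ball that contains both ends contains every coordinate on which $\theta$ depends. So Assumption 2.1 holds.

**Coverage.** Let $P_0$ be the kernel with $\theta=0$. It preserves $\mu$, and $(1-\eta)P_0\le P\le(1+\eta)P_0$. Under any policy, the law of $s_t$ therefore lies between $(1-\eta)^t\mu$ and $(1+\eta)^t\mu$. Summing the geometric series gives

$$
\frac78\le\frac1{1+\gamma H\eta}\le\frac{d^\pi(s)}{\mu(s)}\le\frac1{1-\gamma H\eta}\le\frac98. \tag{9}
$$

Since $\theta$ is odd in $a$, the logging policy has state occupancy exactly $\mu$. The density ratio of $\pi_\sigma$ is thus at most $(9/8)(C/2)\le C$. Since $\pi_\sigma$ is deterministic, $D_{i,k}^{\pi_\sigma}\le S$.

**Values.** Under $P_0$, the counter $x$ follows $x_0(s),\dots,x_\ell(s)$ and then performs a simple random walk. A center's value is

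$$
V_0(s)=\frac R2\Big[H+\sum_{t<\ell}\gamma^t\cos(\varphi x_t(s))+\gamma^\ell\Gamma\cos(\varphi x_\ell(s))\Big].
$$

The new end bits enter $V_0(s')$ only through $x_\ell(s')=x_\ell(s)+p'_\ell$, and $\mathbb Ep'_\ell=\theta$. Put

$$
\zeta(s)=|\sin(\varphi x_\ell(s))|,\qquad B=\frac{A\gamma\sin\varphi}{2\varphi}\in\Big[\frac A{2\pi},\frac A2\Big].
$$

The addition formula for the cosine gives $\gamma(P-P_0)V_0=B\eta\,\zeta\sigma a$. Hence, for every center $i$ and every policy,

$$
V_i^\pi(s)-V_0(s)=B\eta\,\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\zeta(s_t)\sigma(s_t)a_t. \tag{10}
$$

The same formula holds for $Q_i^\pi$ with the first action fixed. Both functions are within $HB\eta\le A/20$ of $V_0$.

**Decay.** Let $i$ be a center, let $1\le k<\ell$, and put $m=\ell-k$. If two states agree on $\mathcal N_i^k$, their values of $x_t$ agree for $t\le k$, and their values of $x_{k+j}$ differ by at most $2j$. Since $\Gamma\ge1$, their values of $V_0$ differ by at most $A\gamma^{1-m}\binom{m+1}2$.

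We have $\sum_{m\ge1}\binom{m+1}2q^{m-1}=(1-q)^{-3}$. So the values of $V_i^\pi$, and those of $Q_i^\pi$, differ by at most

$$
2A\gamma^{1-m}\binom{m+1}2\le\frac{2A\rho^{1-m}}{(1-q)^3}\le H\rho^k.
$$

For $k=0$ the bound $H$ is trivial. For $k\ge\ell$ the ball is the whole graph. Agents other than centers have value zero. This proves the decay claims of Theorem 7.1.

### D.2. Proof of Theorem 7.1 and of the rate (4)

We use Assouad's method. Set $\eta=\frac1{10}\min\{1/H,\sqrt{CS/N}\}$, and draw the signs $\sigma(s)$ independently and uniformly.

A ball of radius less than $\ell$ omits an end, so its data do not depend on $\sigma$. Flipping one sign $\sigma(s)$ affects a fully observed transition only if it starts at $s$ with $a\ne0$. This has probability $4/(CS)$. The KL divergence between the two data laws is therefore at most

$$
\frac{4N}{CS}\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{12N\eta^2}{CS}\le0.12.
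$$

By Pinsker's inequality, their total variation distance is at most $1/4$. If $\hat a(s)\in[-1,1]$ is the mean action of $\widehat\pi$, it follows that $\mathbb E[\sigma(s)\hat a(s)]\le1/4$ for every $s$.

By (9) and (10), each center loses at least

$$
HB\eta\Big(\tfrac34\mathbb E_\mu\zeta-\mathbb E_\mu[\zeta\sigma\hat a]\Big).
$$

Under $\mu$, $x_\ell$ is uniform on $\mathbb Z_J$, so $\mathbb E_\mu\zeta\ge\mathbb E_\mu\zeta^2=1/2$. There are at least $n/2$ centers. Hence

$$
\mathbb E\big[V^{\pi_\sigma}(\mu)-V^{\widehat\pi}(\mu)\big]\ge nHB\eta/8, \tag{11}
$$

which proves the theorem.

For the lower bound in (4), take the maximizing $\ell$ and $N=\lceil CS/e_\ell^2\rceil$. Give each ball of radius $\ell-1$ a client with $\lceil CS/e_1^2\rceil$ transitions. These problems belong to the class, and $\sqrt{CS/N}\ge e_\ell/2$. If $e_\ell>1/H$, use $\min\{1/H,e_\ell\}\ge e_\ell/H$.

For the upper bound, apply Theorem 3.4. Beyond a radius of order $\log(H/e_1)$, the terms $\min\{\sqrt H,H\rho^\ell\}e_\ell$ sum to at most the first term. So their sum is within a factor $O_\rho(\log(H/e_1))$ of their maximum. ∎

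### D.3. Proof of Theorem 7.2

**The family.** Let $K=\lfloor\log_\lambda N\rfloor$. Use the graph of Sec. 6 with positions $-K-1,\dots,K+1$, with $C=4$ and no dummy register. The family is indexed by $1\le\ell\le K+1$, a constant sign $\sigma$, and $\eta\le1/(10H)$. Positions in $[-\ell,\ell]$ evolve as in Sec. 6. The outer bits are redrawn uniformly and independently. Let $\Pi$ consist of the two constant actions $\pm1$.

Appendix D.1 applies to these two policies. In particular, their values depend only on the positions in $[-\ell,\ell]$, so $b_k=H\rho^{k-2}$ is still a profile.

For each position $v$ and each $1\le k\le K$, one client observes the positions within distance $k$ of $v$ and holds $\lceil N\lambda^{-k}\rceil$ transitions.

**MR-OFF.** We have $D_{i,k}\le2J\cdot4^k$. For $k\le K$ we also have $C_{i,k}\le4$ and $N_{i,k}\ge N\lambda^{-k}$. So $\varepsilon_{i,k}=\widetilde O(\sqrt{(4\lambda)^k/N})$, and this bound is trivial for $k>K$. The series $\sum_k\rho^k(4\lambda)^{k/2}$ converges. Theorem 3.4 with $\delta=1/N$ gives expected error $\widetilde O(nN^{-1/2})$.

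**Single-radius learners.** Only the hub acts, so only its data matter. Put $\kappa_*=\log N/\log(\lambda/\rho^2)$, so that

$$
\rho^{\kappa_*}=\sqrt{\lambda^{\kappa_*}/N}=N^{-\alpha/(2\alpha+1)}.
$$

Suppose $\kappa\le\kappa_*$. Then $\kappa\le K$. Take $\ell=\kappa+1$ and $\eta=1/(10H)$. The hub's data do not depend on $\sigma$, so (11) holds for a uniform sign. It gives error $\Omega(n\rho^\kappa)$.

Suppose $\kappa>\kappa_*$. The number of transitions valid for the hub is

$$
N'\le\sum_{k=\kappa}^K\big(2(k-\kappa)+1\big)\,2N\lambda^{-k}=O(N\lambda^{-\kappa}).
$$

Take $\ell=1$ and $\eta=\frac1{10}\min\{1/H,2/\sqrt{N'}\}$. The KL divergence between the two signs is at most $3N'\eta^2\le0.12$, so (11) holds again. It gives error $\Omega(n\min\{1,\sqrt{\lambda^\kappa/N}\})$.

In both cases the error is $\Omega(nN^{-\alpha/(2\alpha+1)})$. ∎
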